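\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath, amsthm, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\val}{\operatorname{val}}
\newcommand{\dem}{\operatorname{dem}}
\newcommand{\Coin}{\mathsf{Coin}}
\newcommand{\Gain}{\mathsf{Gain}}
\newcommand{\Heal}{\mathsf{Heal}}
\newcommand{\Ping}{\mathsf{Ping}}

\title{Random Draws Make Lethal in Generalized Hearthstone Harder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of winning in the current turn of Hearthstone when cards are drawn at random.
We remove the limits on time, numbers, stacked Deathrattles and deck size, and keep those on the battlefield and the hand.
We show that one turn on one fixed battlefield simulates any public-coin interactive proof.
With a shuffled deck of two kinds of cards, deciding whether a given winning probability can be reached is PSPACE-complete, and it is EXPSPACE-complete if the card counts are written in binary.
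It is just as hard to tell probability near 1 from probability near 0.
With one more minion and a deck of at most two cards, the decision problem is $\Sigma^1_1$-complete.
Without random draws, the same three problems are complete for NP, NEXPTIME and $\Sigma^0_1$.
\end{abstract}

\section{Introduction}

\textit{Hearthstone} is a two-player collectible card game published by Blizzard Entertainment.
The players draw from shuffled decks, and each tries to kill the opposing hero.
A line of play that wins in the current turn is called \emph{lethal}.
It often depends on cards that are still to be drawn, so a player has to ask how likely it is to succeed.

Chance is known to raise the complexity of one-player games.
In 1985, Papadimitriou \cite{papa} characterized PSPACE by games against nature.
In 1992, Shamir \cite{shamir} gave interactive proofs for all of PSPACE.
In 1997, Condon, Feigenbaum, Lund, and Shor \cite{cfls} showed that the best winning probability in solitaire Mah-Jongg is PSPACE-hard to approximate.

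Work on collectible card games has mostly set chance aside.
In 2017, Bosboom and Hoffmann \cite{netrunner} showed weak NP-hardness for short puzzles in Netrunner.
In 2020, Churchill, Biderman, and Herrick \cite{magic} embedded a Turing machine in Magic: The Gathering, and Biderman \cite{arith} showed that optimal play in that game is not arithmetical.
In 2026, Nicolosi, Pisciotta, and Bresolin \cite{yugioh} proved that it is $\Pi^1_1$-complete to decide whether a given computable strategy wins in Yu-Gi-Oh!, and Dalaklis and Fields \cite{riftbound} built a universal machine in Riftbound.

For Hearthstone, Hoffmann, Lynch, and Winslow \cite{hlw} proved in 2020 that finding lethal is NP-hard.
In 2023, Zhang \cite{zhang} proved PSPACE-hardness for two players and many turns.
For large decks, both papers write the instance into the \emph{order} of the deck, which a shuffle destroys.
Both ask whether the game stays hard, or becomes harder, with randomness.
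Hoffmann, Lynch, and Winslow suspect that randomness makes one turn PSPACE-hard even with a bounded number of plays.
They also ask for upper bounds when cards can be generated during the turn, and Zhang raises the possibility of EXPSPACE-hardness.

In this paper we answer these questions for the generalized game of Section \ref{rules}, which has no limit on time, numbers, stacked Deathrattles or deck size.
We give one fixed battlefield and one fixed hand, both of legal size.
Only the player's Armor and the deck vary, and the deck contains at most two kinds of cards.
Table \ref{results} gives the complexity of deciding whether the player can win this turn with probability at least $p$.
In the first two rows, the problem with a shuffled deck is equally hard to approximate.
In the third row, which uses one more minion, the deck has legal size too, and the two classes are known to differ.

\begin{table}[htbp]\footnotesize
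\centering
\caption{Lethal on our battlefield (Theorems \ref{finite} and \ref{recycled}).}
\label{results}
\begin{tabular}{lll}
\hline
Deck & No random draws & Random draws \\
\hline
finite, listed card by card & NP-complete & PSPACE-complete \\
finite, counts in binary & NEXPTIME-complete & EXPSPACE-complete \\
at most two cards, recycled & $\Sigma^0_1$-complete & $\Sigma^1_1$-complete \\
\hline
\end{tabular}
\end{table}

We take Attack doubling and forced chains of draws from \cite{hlw} and \cite{zhang}.
From \cite{zhang} we also take the card Gahz'rilla and the idea of ending with a test for an exact sum.
Simulating machines by Wang tiles, reading an integer equation digit by digit, and using sets with distinct differences are classical methods.
The $\Sigma^1_1$ bound uses Kleene's recursive trees, which Majumdar and Sathiyanarayana \cite{past} applied to probabilistic programs.

\section{Mechanism of Hearthstone}\label{rules}

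\textbf{Overview.}
A hero has at most 30 Health and any amount of Armor.
Damage removes Armor first and then Health, and a hero with no Health loses.
Cards are paid for with Mana, of which a player has at most 10.
A hand holds 10 cards, and a card added to a full hand is lost.
The first draw from an empty deck deals 1 Fatigue damage to the hero.
The opponent makes no decisions during the player's turn.

\textbf{Cards.}
A minion has Attack and Health, and each side of the battlefield holds 7 minions.
A minion dies when it has no Health left.
It cannot attack if it is Frozen or was played in this turn.
Healing never raises Health above its maximum.
A spell acts once and is used up.
A weapon lets a hero attack one enemy in a turn, and a hero who attacks a minion takes damage equal to its Attack.

\textbf{Keywords.}
A Battlecry acts when its minion is played.
A Deathrattle acts when its minion dies, or when another card triggers it.
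Taunt matters here only because the spell Bolster refers to it.
We use three rules of timing.

(i) A minion may carry a list of Deathrattles.
They are triggered together and resolve in the order in which they were attached.
In each of them, ``this minion'' is the minion that carries the list.

(ii) An ability that responds to damage resolves right after that damage.
Dead minions are removed after the Battlecry has finished.

(iii) Abilities that respond to the same event resolve in the order in which their minions were played.

\textbf{Generalizing.}
As in \cite{hlw} and \cite{zhang}, a turn may last arbitrarily long, and numbers and decks may be arbitrarily large.
We also put no cap on the number of enchantments or triggered effects.
Unlike in those papers, each card is drawn uniformly at random from the deck.
The player knows everything except the results of future draws.
The \emph{lethal problem} asks, for a position and a rational $0<p\le 1$, whether some strategy wins in the current turn with probability at least $p$.
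Armor is written in binary.
We consider deterministic strategies only, since a randomized strategy is an average of deterministic ones.

\textbf{Others.}
We use cards of the Wild format.
Cards are rebalanced from time to time, so the Appendix fixes the texts we use.
Our theorems are about the game defined by these texts and the rules above.

\section{Complexity of Hearthstone}

\subsection{Writing Game}

We reduce from the following game for one player.
Let $\Sigma=\{0,1,\#,\star\}$, and let $M$ be a deterministic one-tape Turing machine.

Instance: A word $x\in\{0,1,\#\}^*$.

Rules: In round $j=1,2,\dots$, a fair coin $\sigma_j\in\{0,1\}$ is shown.
The player then stops or writes a letter $u_j\in\Sigma$.
She may write $\star$ only if $\sigma_j=1$.
She wins if she stops and $M$ accepts $xu$, where $u$ is the word she wrote.

We fix $M$ once and for all to be a universal machine.
On input $\langle M'\rangle\#y\#u$, with $\langle M'\rangle$ and $y$ binary, it simulates the machine $M'$ on $(y,u)$ with polynomial overhead.
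So the instance $x=\langle M'\rangle\#y\#$ lets us choose any \emph{verifier} $M'$.

The player can prove that a coin was 1, but she can always pretend that it was 0.
We first show that such coins are good enough.

\begin{lemma}\label{ip}
For every language $\mathcal L$ in PSPACE there are a polynomial-time verifier $M'$ and a polynomial $m$ with the following properties, where $n=|y|$.
The verifier accepts $(y,u)$ only if $|u|=m(n)$.
The best winning probability is at least $1-2^{-n-1}$ if $y\in\mathcal L$, and at most $2^{-n-1}$ otherwise.
\end{lemma}

\begin{proof}
We use IP $=$ PSPACE in its public-coin form with perfect completeness \cite{shamir,fgmsz}.
It gives a polynomial $r=r(n)\ge1$ and a polynomial-time predicate $\Phi(y,c_1,a_1,\dots,c_r,a_r)$.
Here the $c_i$ are fair coins, and a prover chooses the bit $a_i$ after seeing $c_1,\dots,c_i$.
If $y\in\mathcal L$, some prover always satisfies $\Phi$.
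Otherwise every prover satisfies $\Phi$ with probability at most $2^{-n-3}$.

We run $d=8r^2(n+r+4)$ copies of this proof in $r$ stages, so $m=2dr$.
In each stage the player writes $d$ letters from $\{0,\star\}$, which report one coin for each copy, and then $d$ answer bits.
The verifier reads $\star$ as 1.
It accepts if every stage has at least $d/2-d/(4r)$ stars and every copy satisfies $\Phi$.

Call the coins \emph{typical} if, in every stage, the number of 1s among the $d$ coins to be reported is within $d/(4r)$ of $d/2$.
By Hoeffding's inequality, this fails with probability at most $2re^{-d/(8r^2)}\le 2^{-n-4}$.
If $y\in\mathcal L$ and the coins are typical, the player wins by reporting truthfully and following the prover.

Let $y\notin\mathcal L$, and suppose that the player wins on typical coins.
She misreports at most $d/(2r)$ coins in each stage, so at least $d/2$ copies satisfy $\Phi$ with their \emph{true} coins.
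Consider one copy, and fix all coins except its own.
Her answers in that copy, with missing answers read as 0, now form a prover.
So the copy satisfies $\Phi$ with its true coins with probability at most $2^{-n-3}$.
By Markov's inequality, she wins with probability at most $2\cdot2^{-n-3}+2^{-n-4}\le2^{-n-1}$.
\end{proof}

\subsection{Overview of the Reduction}

The friendly hero plays one minion after another, and each time she chooses one of four targets.
Each choice adds a number to her Armor, and then all these numbers are multiplied by a base $b$.
So she adds shifted copies of a few fixed digit patterns.
She wins only by reaching an exact sum.
We choose the patterns so that the sum is right only if her choices spell a word $u$, followed by an accepting computation of $M$ on $xu$.
The deck holds no part of $x$.
It supplies time and coins.

The position uses constants $k$, $P_A$, $P_Y$ and $\zeta$, which are defined in the next subsection and depend only on $M$.
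Put
$$b=2^k,\qquad F=20(b^k-1).$$
The constant $\zeta$ and the initial Armor $a$ will be multiples of 20.

The enemy hero has 6 Health, and no Armor, Secrets or minions.
The friendly hero has 30 Health, $a$ Armor, 10 Mana and the weapon Light's Justice.
She has used her Hero Power and has taken no Fatigue.
Her hand is Bolster, Treachery, Mortal Strike and one Terrorscale Stalker.
Her deck has $s$ copies of Terrorscale Stalker and $h$ copies of Princess Huhuran.
The Battlecry of either minion triggers the Deathrattles of a chosen friendly minion.
A Stalker has 3 Health and a Huhuran has 5.

Table \ref{board} shows her minions in order of play.
All are Frozen and undamaged with 9 Health, and only $Z$ can be targeted by spells.
Spirit of the Dead is present only when we speak of a \emph{recycled} deck.
Exponents denote repetition, and the four Deathrattles are:
\begin{itemize}
\item $\Coin$: add a Coin to your hand.
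\item $\Gain$: gain Armor equal to this minion's Attack.
\item $\Heal$: restore 8 Health to all friendly characters.
\item $\Ping$: deal 1 damage to all minions.
\end{itemize}

\begin{table}[htbp]\footnotesize
\centering
\caption{The friendly minions.}
\label{board}
\begin{tabular}{lllll}
\hline
Name & Minion & Attack & Taunt & Deathrattles \\
\hline
 & Spirit of the Dead & 0 & no & none \\
$O$ & Cult Master & 4 & no & $\Coin^5\,(\Heal\,\Ping)^{k-4}\,\Ping^4$ \\
$U$ & Gahz'rilla & 2 & no & $\Coin^5\,\Gain^{F/2}\,(\Heal\,\Ping)^{k-4}\,\Ping^4$ \\
$A$ & Gahz'rilla & $2P_A$ & yes & $\Coin^5\,\Gain^{F/2}\,(\Heal\,\Ping)^{k-4}\,\Ping^4$ \\
$Y$ & Gahz'rilla & $2P_Y$ & yes & $\Coin^5\,\Gain^{F/2}\,(\Heal\,\Ping)^{k-3}\,\Ping^3$ \\
$Z$ & Gahz'rilla & $\zeta$ & no & none \\
\hline
\end{tabular}
\end{table}

Our proofs concern only this position, but we indicate how it can arise.
Ways to obtain cards of any class, fill decks and adjust minions are given in \cite{hlw} and \cite{zhang}.
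The minions are prepared from left to right.
To append a Deathrattle to the rightmost one, play a minion with that Deathrattle on its right, cast Death Growl on the new minion, and return it to the hand.
The Adapt option Liquid Membrane gives the protection from spells.

A \emph{step} is the play of a Stalker or a Huhuran.
Steps are numbered from 0, and $w_t\in\{O,U,A,Y\}$ is the target in step $t$.
For a word $w=w_0\cdots w_{N-1}$ and $0\le L\le N$, put
$$
\val(w,L)=\sum_{t:\,w_t=U}b^t+\sum_{t:\,w_t\in\{A,Y\}}\bigl(P_{w_t}b^t+[t\ge L]\,b^{t-L}\bigr),
$$
where a bracket is 1 if its condition holds and 0 otherwise.
The whole turn comes down to the equation
\begin{equation}\label{armor}
a+F\val(w,L)+20=\zeta b^N.
\end{equation}

\begin{lemma}\label{turn}
(a) Suppose that the friendly hero wins in this turn.
Then she attacks $Z$.
Let $w$ list her targets before that attack, and let $L$ be the number of these steps made before Bolster is cast.
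Then \eqref{armor} holds, and every $Y$ in $w$, except possibly in the last step, is played with a Stalker.

(b) She can choose her targets freely, one step at a time, as long as the deck lasts and she uses $Y$ only with a Stalker.
She can cast Bolster between any two steps.
When \eqref{armor} holds, she can win.
\end{lemma}

\begin{proof}
(a) Only the weapon and Mortal Strike can damage the enemy hero, and $1+4<6$.
So she wins by casting Mortal Strike on the enemy hero while she has between 1 and 12 Health.
In particular, she uses it for nothing else.

Every list has exactly $k$ Pings, in runs of at most five, and each run follows a Heal.
So no minion of Table \ref{board} dies on the friendly side, and each step multiplies the Attack of every surviving Gahz'rilla by $b$.

The lists of $O$, $U$ and $A$ end with five Pings, which kill the minion just played.
The list of $Y$ ends with four, which kill a Stalker but not a Huhuran.
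If the minion dies, Cult Master draws one card, and there is no other way to draw.
So she never holds two minions.
No further step is possible once a Huhuran survives, a drawn card is lost, or she draws from an empty deck.
This proves the claim about $Y$, and shows that Fatigue deals at most 1 damage in total.

At the start of step $t$, the Attack of $U$ is $2b^t$.
Bolster gives 2 Attack to $A$ and $Y$, so the Attack of $A$ is $2P_Ab^t+2[t\ge L]b^{t-L}$, and likewise for $Y$.
Apart from Fatigue, her Armor after $N$ steps is therefore $B=a+F\val(w,L)$.

She must lose at least 18 Health and survive.
So she attacks a minion whose Attack $D$ satisfies $17\le D-B\le29$.
That minion was given away by Treachery, so it is $Z$ or a surviving Huhuran, and a Huhuran has only 6 Attack.
Hence $D=\zeta b^N$.
Both $D$ and $B$ are multiples of 20, so $D-B=20$.

(b) She plays the five Coins after each step.
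Then she never holds more than 9 cards.
She returns to 10 Mana after each step before Bolster, and to at least 8 afterwards.
When \eqref{armor} holds, she casts Treachery on $Z$ and attacks it, which leaves her with 9 or 10 Health.
Then she casts Mortal Strike.
The two spells cost 7 Mana.
\end{proof}

\subsection{The Reduction in Detail}

\textbf{The tiles.}
We first turn computations into sequences with local constraints.
A configuration of $M$ is a word ${\vdash}\,vqv'\,{\dashv}$, where $q$ is the state and $vv'$ is the tape.
Let $q_0$ be the initial state and $\square$ the blank, and let $\bot,\diamond,\circ$ be new symbols.
Consider a finite automaton whose letters are pairs (old symbol, new symbol).
It accepts the words made of the following \emph{passes}.
\begin{enumerate}
\item First $(\bot,\diamond)(\bot,\circ)$, then any pairs $(\bot,c)$ with $c\in\Sigma$, then one or more pairs $(\bot,\square)$, and then $(\bot,\dashv)$.
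\item Next $(\diamond,\vdash)(\circ,q_0)$, then any pairs $(c,c)$ with $c\in\Sigma\cup\{\square\}$, and then $(\dashv,\dashv)$.
\item Finally one or more passes in which the old symbols form a configuration and the new symbols form its successor, of the same length. The last of these successors is accepting.
\end{enumerate}
The third part is regular because a step of $M$ is a local change.
For the first two parts we use the obvious automaton.
In it, the pairs $(\bot,c)$ with $c\in\Sigma$ are loops at one state, and the copying pairs $(c,c)$ of the second pass are loops at another.

A \emph{tile} is a transition of the automaton with a colour 0 or 1, or an extra final tile $f$.
The two tiles that read $(\bot,\star)$ are \emph{starred}.
We define two relations on tiles.
\begin{itemize}
\item $(\theta,\theta')\in H$ if the colours differ and $\theta'$ starts in the state where $\theta$ ends. Also $(\theta,f)\in H$ if $\theta$ ends in an accepting state.
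\item $(\theta,\theta')\in V$ if the colours differ and the new symbol of $\theta$ is the old symbol of $\theta'$. Also $(\theta,f)\in V$ for all $\theta\ne f$.
\end{itemize}
Neither relation contains a pair $(\theta,\theta)$ or $(f,\theta)$.

Let $\pi_0,\dots,\pi_{|x|+1}$ be the tiles that read $(\bot,\diamond)(\bot,\circ)(\bot,x_1)\cdots(\bot,x_{|x|})$, with colours $0,1,0,\dots$.
Let $\pi'_0,\pi'_1$ be the first two transitions of the second pass, with colours $1,0$.
Then $(\pi_0,\pi_0')$ and $(\pi_1,\pi_1')$ are in $V$.
A \emph{tiling} of width $\ell\ge1$ is a sequence $\theta_0,\dots,\theta_{C-1}$ such that:
\begin{itemize}
\item $\theta_i=\pi_i$ for $i\le|x|+1$, and $\theta_\ell=\pi'_0$, $\theta_{\ell+1}=\pi'_1$, $\theta_{C-1}=f$;
\item $(\theta_i,\theta_{i+1})\in H$ and $(\theta_i,\theta_{i+\ell})\in V$ whenever the indices are below $C$.
\end{itemize}

\begin{lemma}\label{tiles}
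In a tiling, $\theta_i$ has colour $i\bmod 2$ for $i<C-1$, and the letters of $\Sigma$ in the first pass form a word $xu$ that $M$ accepts.
Conversely, if $M$ accepts $xu$ in $T$ steps, there is such a tiling with odd width and $C=O((|xu|+T)^2)$.
\end{lemma}

\begin{proof}
By $H$, the colours alternate and $\theta_0,\dots,\theta_{C-2}$ is an accepting run.
The tile $\pi'_0$ can only begin the second pass, so the first pass has length $\ell$.
By $V$, the old symbols from index $\ell$ on repeat the new symbols from index 0 on.
Since $\dashv$ occurs exactly at the ends of passes, induction shows that each later pass has length $\ell$ and reads what the previous pass wrote.
So the second pass writes the initial configuration on $xu$, and the rest is an accepting computation.
For the converse, write out the computation with the least odd width $\ell\ge|xu|+T+5$, and give $\theta_i$ the colour $i\bmod2$.
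\end{proof}

\textbf{The constants.}
Number the tiles $1,\dots,g$ with the starred tiles first, and put
$$p_\theta=2^\theta,\qquad W=2^g,\qquad R=10W,\qquad k=12R.$$
We call $p_\theta$ the \emph{slot} of $\theta$, and the integers in $[ki,ki+k)$ \emph{block} $i$.
Let
$$
D_H=\{p_\theta-p_{\theta'}:(\theta,\theta')\notin H\},\qquad
D_V=\{p_{\theta'}-p_\theta:(\theta,\theta')\notin V\}.
$$
A nonzero difference of two powers of 2 determines both powers.
Since $H$ and $V$ contain no pair $(\theta,\theta)$, it follows that for all tiles
\begin{equation}\label{sidon}
p_\theta-p_{\theta'}\in D_H\iff(\theta,\theta')\notin H,\qquad
p_{\theta'}-p_\theta\in D_V\iff(\theta,\theta')\notin V.
\end{equation}

The digit patterns of $Y$ and $A$ are the sets of integers
\begin{align*}
S_Y&=[R-W,R+1]\ \cup\ (2R+D_V)\ \cup\ (3R+D_H)\ \cup\ \{5R,\ k+3R\},\\
S_A&=S_Y\cup\{4R\}.
\end{align*}
Put $P_Y=\sum_{z\in S_Y}b^z$ and $P_A=\sum_{z\in S_A}b^z$.
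The part near $R$ will force one tile in each block.
The parts near $2R$ and $3R$ will check $V$ and $H$, and the digits $4R$ and $5R$ will check the slot.

Define a function $\tau$ of period $k$ by its values on $[0,k)$.
It is 2 at $R$.
It is 1 at the other points of $[R-W,3R+2W]$, at $4R+p_\theta$ for each unstarred $\theta$, and at $5R+p_\theta$ for each $\theta$.
It is 0 elsewhere.
Put
$$\mu=\sum_{0\le z<k}\tau(z)b^z,\qquad \zeta=20\mu+Fb^{3R+p_f}.$$
This fixes the battlefield.

The word $x$ enters only through the Armor.
Let
$$X=\{ki+5R+p_\theta:\ 0\le i\le|x|+1,\ \theta\ne\pi_i\},$$
$$z_0=2R+p_{\pi'_0},\qquad z_1=k+2R+p_{\pi'_1},$$
$$I=\sum_{z\in X}b^z-b^{z_0}-b^{z_1},\qquad a=20\mu-20+FI.$$
The set $X$ has an element above $z_1$, so $a>0$.
The number $a$ has $O(|x|+1)$ bits and is computable in polynomial time.

\textbf{The digits.}
We call a step with target $A$ or $Y$ a \emph{pulse}.

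\begin{lemma}\label{digits}
(a) If \eqref{armor} holds, there is a tiling $\theta_0,\dots,\theta_{C-1}$ such that $N=kC$ and the pulses are exactly the steps $ki+p_{\theta_i}$.
The pulse of a starred tile has target $Y$.

(b) For every tiling of width $\ell$, there is a word $w$ of length $kC$ that satisfies \eqref{armor} with $L=k\ell-2R$.
Its pulses are the steps $ki+p_{\theta_i}$, with target $Y$ exactly for the starred tiles.
Its other letters in $[ki,ki+W]$ are $O$.
Its letters in block $i$ depend only on $i$, $x$, and those of $\theta_{i-1},\theta_i,\theta_{i+\ell}$ that exist.
\end{lemma}

\begin{proof}
After substituting $a$ and $\zeta$ and dividing by $F$, equation \eqref{armor} reads
\begin{equation}\label{sum}
\val(w,L)+I=\mu\,\frac{b^N-1}{b^k-1}+b^{N+3R+p_f}.
\end{equation}
This forces $\mu b^N\equiv\mu\pmod{b^k-1}$.
Modulo $b^k-1$, multiplying by $b^N$ rotates the $k$ digits of $\mu$ by $N$ places.
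Exactly one digit is 2, so $N=kC$ for some $C$.
The first term on the right of \eqref{sum} is then $\sum_{0\le z<N}\tau(z)b^z$.

For $z\ge0$ define the \emph{demand}
$$\dem(z)=[z<N]\,\tau(z)+[z=N+3R+p_f]+[z\in\{z_0,z_1\}]-[z\in X].$$
A step $t$ with target $U$ \emph{hits} the point $t$.
A pulse $t$ hits each point of $t+S_{w_t}$.
If $t\ge L$, it also hits $t-L$, and we call this hit its \emph{echo}.
Now \eqref{sum} says that $\sum_z(\mathrm{hits}(z)-\dem(z))b^z=0$.
A point has at most $|S_A|+2$ hits, so every coefficient is smaller than $b$ in absolute value.
The lowest nonzero coefficient would have to be divisible by $b$.
Hence \eqref{armor} holds if and only if $k$ divides $N$ and \emph{every point $z$ is hit exactly $\dem(z)$ times}.

(a) No demand can be negative, so $X$ lies below $N$ and $C\ge|x|+2$.
We recover the tiling in five stages.

(i) \emph{Every pulse is at a slot.}
All points of positive demand lie in the intervals $ki+[R-W,5R+W]$, which are $8R-2W$ apart.
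A pulse $t$ hits $t+R-W$ and $t+5R$.
These are only $4R+W$ apart, so they lie in the same interval, and thus $t\in[ki,ki+W]$ for some $i$.
Since $t+5R$ has positive demand, $t=ki+p_\theta$ for a tile $\theta$, and $\theta=\pi_i$ if $i\le|x|+1$.
If the target is $A$, then $t+4R$ also has positive demand, so $\theta$ is unstarred.

(ii) \emph{A block has at most one pulse.}
Every pulse of block $i$ hits $ki+R+1$, which has demand 1.
We write $\theta_i$ for its tile.

(iii) \emph{Bolster determines the width.}
The points $z_0$ and $z_1$ have demand 2, and $U$ hits each at most once.
Apart from echoes, only the pulse of block 0 could hit $z_0$, and only that of block 1 could hit $z_1$.
By \eqref{sidon} they do not, since $(\pi_0,\pi'_0),(\pi_1,\pi'_1)\in V$.
So both points are hit by echoes.
That is, there are pulses $L+z_0=k\ell+p_\alpha$ and $L+z_1=k\ell'+p_\beta$.
Subtracting, and using $k>2W$, gives $\ell'=\ell+1$ and $p_\beta-p_\alpha=p_{\pi'_1}-p_{\pi'_0}\ne0$.
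Hence $\theta_\ell=\pi'_0$, $\theta_{\ell+1}=\pi'_1$ and $L=k\ell-2R$, and $\ell\ge1$ because $L\ge0$.
So pulses before block $\ell$ have no echo, and the pulse of block $i+\ell$ has its echo at $ki+2R+p_{\theta_{i+\ell}}$.

(iv) \emph{Every block $i<C$ has a pulse, and the last tile is $f$.}
The point $ki+R$ has demand 2, and only $U$ and the pulse of block $i$ can hit it.
The last pulse hits $N+3R+p_{\theta_{C-1}}$, which has positive demand only if $\theta_{C-1}=f$.

(v) \emph{The relations hold.}
For $i<C-1$, the pulse of block $i$ hits $k(i+1)+3R+p_{\theta_i}$, which has demand 1.
The pulse of block $i+1$ hits the same point if and only if $p_{\theta_i}-p_{\theta_{i+1}}\in D_H$.
So $(\theta_i,\theta_{i+1})\in H$ by \eqref{sidon}.
Similarly, the pulse of block $i$ hits the same point as the echo from block $i+\ell$ if and only if $p_{\theta_{i+\ell}}-p_{\theta_i}\in D_V$.
For $i\ge2$ that point has demand 1, so $(\theta_i,\theta_{i+\ell})\in V$.
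For $i=0,1$ we know this already.

(b) Place the pulses as stated and put $L=k\ell-2R$.
Relative to $ki$, the pulses and echoes hit block $i<C$ only in the disjoint sets
$$[R-W,R+W+1],\quad[2R-W,2R+2W],\quad[3R-W,3R+2W],$$
at $4R+p_{\theta_i}$ if $\theta_i$ is unstarred, and at $5R+p_{\theta_i}$.
All these points have positive demand.
The only possible double hits are those examined in (v), and $H$ and $V$ exclude them.
The points of demand 2, namely $ki+R$, $z_0$ and $z_1$, are each hit once.
The only hit at or above $N$ is $N+3R+p_f$.

So the remaining demand is 0 or 1 everywhere.
It is 0 from $N$ on, and on each $[ki,ki+W]$.
Put $U$ wherever it is 1, and $O$ at all remaining steps.
The hits in block $i$ come only from blocks $i-1$, $i$ and $i+\ell$, which gives the last claim.
\end{proof}

\textbf{The coins.}
The letter $u_j$ belongs to block $i_j=|x|+1+j$.
Let $t_j=ki_j+p_\theta$, where $\theta$ is the starred tile of colour $i_j\bmod2$.
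For $t\ge1$, step $t$ is made with the $t$-th card drawn.
We set $\sigma_j=1$ if draw number $t_j$ is a Stalker, and $\sigma_j=0$ otherwise.
It remains to check that the two games reveal the coins in the same order.

\begin{lemma}\label{sim}
(a) Fix a strategy of the friendly hero, and fix all draws other than the $t_j$.
There is a strategy in the writing game that wins whenever the hero wins.
Its move in round $j$ is determined by the draws numbered below $k(i_j+1)$.

(b) For every strategy in the writing game, the hero has a strategy with the following property.
If the former wins with a word $xu$ accepted in time $T$, she wins after $O((|xu|+T)^2)$ steps, provided that the deck lasts so long.
\end{lemma}

\begin{proof}
(a) In round $j$, run the hero's strategy through block $i_j$.
This needs only the fixed draws and $\sigma_1,\dots,\sigma_j$.
Suppose that the block has exactly one pulse, at the slot of a tile that reads $(\bot,c)$ with $c\in\Sigma$, and that $c$ is allowed.
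Then write $c$.
In every other case, stop.

If the hero wins, Lemmas \ref{turn}, \ref{digits} and \ref{tiles} give a tiling whose first pass spells an accepted word $xu$.
If $u_j=\star$, then step $t_j$ has target $Y$.
It is not the last step, so it uses a Stalker, and $\sigma_j=1$.
Thus the strategy writes $u$, and it stops at the first blank.

(b) She plays the word of Lemma \ref{digits}(b) for the tiling of Lemma \ref{tiles}.
We must check that she can do so before she knows $u$ and $\ell$.
For $i<\ell$, the tile $\theta_{i+\ell}$ is the tile of the second pass that reads the new symbol of $\theta_i$ and has the other colour.
It does not depend on $\ell$.
So she can play block $i$ as soon as she knows $\theta_{i-1}$ and $\theta_i$.

In block $i_j$ she plays $O$ until she holds the card for step $t_j$.
Now she knows $\sigma_j$, and the given strategy determines $\theta_{i_j}$.
Its slot has not passed, because the starred tiles have the earliest slots.
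If the tile is starred, she holds a Stalker.
When the strategy stops with an accepted word, she knows $\ell$ and the whole tiling.
Bolster is not due until block $\ell-1$, so she can finish by Lemma \ref{turn}(b).
\end{proof}

\textbf{Finite decks.}
Let Spirit of the Dead be absent.
Take a language $\mathcal L$ in PSPACE and an input $y$ of length $n$.
Let $x=\langle M'\rangle\#y\#$, with the verifier of Lemma \ref{ip}.
Put $N_0=k(|x|+m+3)$, and let $N_1$ be a polynomial bound on the number of steps in Lemma \ref{sim}(b).
The deck has $s=h=K$, where $K=\max(N_0^2,N_1)$.

Draws from this deck are not independent, but any given sequence of the first $N_0$ draws has probability at most
$$
\Bigl(\frac{K}{2K-N_0}\Bigr)^{N_0}\le\frac{2^{-N_0}}{1-N_0^2/(2K)}\le2\cdot2^{-N_0}.
$$
So an event determined by these draws is at most twice as likely as it is under independent fair draws.

If $y\in\mathcal L$, the hero uses Lemma \ref{sim}(b).
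She fails only if the writing strategy fails, which is such an event.
So she wins with probability at least $1-2^{-n}$.

If $y\notin\mathcal L$, apply Lemma \ref{sim}(a) to any strategy of hers.
She wins only if the first $m$ moves of the resulting writing strategy form an accepted word.
This event is also determined by the first $N_0$ draws.
Under independent fair draws it has probability at most $2^{-n-1}$, by Lemma \ref{ip} applied to each choice of the fixed draws.
So she wins with probability at most $2^{-n}$.

Now let $\mathcal L$ be in EXPSPACE.
Padding its words to a suitable exponential length gives a language in PSPACE.
We apply Lemma \ref{ip} to that language, and let the verifier add the padding to $y$ itself.
Then $x$ is still short, and $K$ has polynomially many bits.
The same argument gives the same bounds.

For $\mathcal L$ in NP or NEXPTIME, let the verifier check that $u$ is a binary witness of the prescribed length, and take $s=N_1$ and $h=0$.
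Here $N_1$ is polynomial or exponential, respectively.
No draw is random, and by Lemma \ref{sim} the hero can win if and only if $y\in\mathcal L$.

For the upper bounds, let $a,s,h$ be arbitrary.
The turn has $O(s+h+1)$ actions, and each lengthens the numbers by $O(1)$ bits.
If the order of the deck is known, we can guess a winning line and check it in time polynomial in $s+h$ and the length of $a$.
If it is shuffled, we can evaluate the game tree depth first, taking maxima at choices and averages at draws.
All values are multiples of $1/(s+h)!$, so this takes space polynomial in the same quantities.
We have proved the following.

\begin{theorem}\label{finite}
In generalized Hearthstone, consider the lethal problem for the above position without Spirit of the Dead, with input $a$, $s$, $h$ and $p$.
\begin{enumerate}
\item It is PSPACE-complete if the deck is listed card by card, and EXPSPACE-complete if $s$ and $h$ are in binary. From an input of length $n$, the reductions produce positions whose best winning probability is either at least $1-2^{-n}$ or at most $2^{-n}$.
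\item For $h=0$, the two problems are NP-complete and NEXPTIME-complete. The first is also NP-complete if $h$ is arbitrary and the order of the deck is known.
\end{enumerate}
\end{theorem}

\textbf{Recycled decks.}
Let Spirit of the Dead be present, and let $s=0$ and $h\in\{0,1\}$.
When the played minion dies, the Spirit shuffles a copy into the deck before Cult Master draws.
So the deck never runs out and never has more than two cards.
For $h=0$ every draw is a Stalker.
For $h=1$ every draw is made from one Stalker and one Huhuran, so the draws are independent and fair.

Let $h=0$, and let the verifier accept if the machine coded by $y$ halts.
By Lemma \ref{sim}, the hero can win exactly in that case.
A winning line is finite and can be found by search, so the problem is $\Sigma^0_1$-complete.

Let $h=1$, and let $\mathcal L$ be a $\Sigma^1_1$ set.
By Kleene's normal form \cite[Chapter 16]{rogers}, there are trees $\mathcal T_y$ of finite sequences of natural numbers, decidable uniformly in $y$, such that $y\in\mathcal L$ if and only if $\mathcal T_y$ has an infinite path.
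Let the verifier accept the words
$$u=1^{n_1}\#0\ 1^{n_2}\#0\ \cdots\ 1^{n_j}\#\star\qquad\text{with }(n_1,\dots,n_j)\in\mathcal T_y.$$
If there is an infinite path, the player writes it out.
After each $\#$ she writes $\star$ and stops if the coin allows it, and otherwise she writes 0 and continues.
She wins with probability 1, and so does the hero by Lemma \ref{sim}(b).

Conversely, suppose that the hero wins with probability 1.
By Fubini's theorem, this remains true for some fixed choice of the draws other than the $t_j$.
Lemma \ref{sim}(a) then gives a writing strategy that wins with probability 1.
Every finite sequence of coins has positive probability, so it extends to one on which this strategy wins.

Suppose that after some finite sequence of coins the strategy has written $1^{n_1}\#0\cdots1^{n_j}\#0$; we begin with $j=0$ and no coins.
Take a winning extension, cut it just after the next $\#$ is written, and append the coin 0.
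The new sequence also extends to a win, and $\star$ is not allowed, so the strategy writes 0.
We are in the same situation with one more number $n_{j+1}$, and $(n_1,\dots,n_{j+1})\in\mathcal T_y$ because a win is still possible.
Repeating this gives an infinite path.

For the upper bound, a strategy is a function on finite histories.
The probability that it wins within $j$ actions is a rational number computable from that function.
The lethal problem asks for a function such that, for every rational $\varepsilon>0$, this number exceeds $p-\varepsilon$ for some $j$.
That is a $\Sigma^1_1$ statement, which gives our last result.

\begin{theorem}\label{recycled}
In generalized Hearthstone, consider the lethal problem for the above position with Spirit of the Dead and $s=0$, with input $a$ and $p$.
It is $\Sigma^0_1$-complete for $h=0$.
It is $\Sigma^1_1$-complete for $h=1$, already with $p=1$.
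In both cases the battlefield, hand and deck stay within the limits of the real game.
\end{theorem}

\section{Comments}

The $\Sigma^0_1$ upper bound does not depend on our battlefield.
It holds for lethal in any position without chance or hidden information, provided that the legal actions and their results are computable.
Under that proviso, drawing from two cards makes lethal strictly harder than it can be with any deterministic cards.
Theorem \ref{recycled} also shows that some position can be won with probability 1, but not by a computable strategy, since otherwise a $\Sigma^1_1$-complete set would be arithmetical.

Theorem \ref{finite} limits programs that play, as well as programs that evaluate.
Suppose that a randomized polynomial-time player wins with probability at least $1\%$ whenever the deck is listed card by card and the optimum is at least $99\%$.
By running this player repeatedly on the positions of our reduction, we would get BPP $=$ PSPACE.

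Our results are asymptotic.
The Deathrattle lists are fixed but extremely long, and the numbers go far beyond those of the real client.
We have not shown that Table \ref{results} holds with one Deathrattle on each minion.
For finite decks, we have also not shown PSPACE-hardness with $p=1$, because in our position a Stalker can do everything that a Huhuran can.

\section*{Appendix}

These are the card texts on which the reduction relies.
Costs and Attack/Health values are given where they matter.
The last five cards are used only to prepare the Deathrattle lists.

\begin{center}\footnotesize
\begin{tabular}{lp{9.5cm}}
\hline
Card & Text \\
\hline
Bolster & Spell, 2 Mana. Give your Taunt minions +2/+2. \\
The Coin & Spell, 0 Mana. Gain 1 Mana Crystal this turn only. \\
Cult Master & After a friendly minion dies, draw a card. \\
Gahz'rilla & Whenever this minion takes damage, double its Attack. \\
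Light's Justice & Weapon with 1 Attack. \\
Mortal Strike & Spell, 4 Mana. Deal 4 damage. If you have 12 or less Health, deal 6 instead. \\
Princess Huhuran & 6/5, 5 Mana. Battlecry: Trigger a friendly minion's Deathrattle. \\
Spirit of the Dead & Stealth for 1 turn. After a friendly minion dies, shuffle a 1-Cost copy of it into your deck. \\
Terrorscale Stalker & 3/3, 3 Mana. Battlecry: Trigger a friendly minion's Deathrattle. \\
Treachery & Spell, 3 Mana. Choose a friendly minion and give it to your opponent. \\
\hline
Death Growl & Spell. Choose a minion. Spread its Deathrattle to adjacent minions. \\
Lightshower Elemental & Taunt. Deathrattle: Restore 8 Health to all friendly characters. \\
Scrap Golem & Taunt. Deathrattle: Gain Armor equal to this minion's Attack. \\
Tomb Pillager & Deathrattle: Add a Coin to your hand. \\
Unstable Ghoul & Taunt. Deathrattle: Deal 1 damage to all minions. \\
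\hline
\end{tabular}
\end{center}

\end{document}
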